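\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\OT}{\operatorname{OT}_\varepsilon}
\newcommand{\Pc}{\mathcal{P}_c}
\newcommand{\Ward}{\mathcal{W}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}

\title{Global Retrieval and the Sharp Basin of Sinkhorn Associative Memory\\ Under Spherical Hellinger Kantorovich Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence of the spherical Hellinger Kantorovich (SHK) gradient flow of the Sinkhorn divergence to a weighted point cloud in $\R^d$. Suppose that the query has a density bounded above and below on a ball containing the cloud, and that the entropic parameter is below an inverse polynomial threshold. Then the flow converges to the cloud exactly, at rate $t^{-2}$, for every strength of the reaction. The same conclusion holds for every value of the entropic parameter if the reaction is strong enough. No Polyak--\L{}ojasiewicz (PL) condition is assumed. We prove instead a \L{}ojasiewicz inequality, with the optimal exponent $3/2$, for queries with any number of atoms. At small regularization it holds up to Ward's cost of merging two atoms of the cloud, and this basin radius is asymptotically sharp. In the log-sum-exp memory with many patterns, diffuse queries are retrieved throughout the margin-separated neighborhood of a pattern, with an error exponentially small in the inverse temperature.
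\end{abstract}

\section{Introduction}

An associative memory stores patterns as attractors of an energy descent, so that a damaged copy of a pattern flows back to the original \citep{hopfield}. Dense associative memories \citep{krotov,ramsauer} use sharper energies, and the log-sum-exp energy can hold exponentially many vectors. \citet{tankala} carried this construction over to Gaussian distributions, and \citet{mm} to weighted point clouds. The point-cloud memory stores $X_1,\dots,X_N$ in the energy
\begin{equation}\label{eq:E}
E(\xi)=-\frac1\beta\log\sum_{i=1}^N\exp\bigl(-\beta S_\eps(\xi,X_i)\bigr),
\end{equation}
where $S_\eps$ is the Sinkhorn divergence. It retrieves by gradient descent in the spherical Hellinger Kantorovich (SHK) geometry, the mass-preserving version of the geometry of \citet{lms}. Transport moves the particles of the query, and a reaction changes their weights.

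The main unanswered question about this memory is which queries it retrieves. The convergence theorem of \citet{mm} assumes a PL inequality, a smoothness bound and uniqueness of a local minimizer. It concerns queries with exactly as many atoms as the pattern, each already next to its own atom of the pattern. Their capacity theorem provides disjoint neighborhoods that are in general much larger, but does not show that the queries in them are retrieved.

The question is nontrivial even for one pattern. For transport alone, \citet{ccl} asked whether the flow of $S_\eps$ reaches its target. \citet{hl} answered this for Gaussians. For initial laws with a density, \citet{feng} proved that the squared Wasserstein error is eventually $O(\eps d)$, a bound that does not vanish at fixed $\eps$. For convex energies with a reaction term, the argument of \citet{cb} identifies the limit provided that there is one. \citet{chizat} proves convergence for strong reaction, under a non-degeneracy condition that requires the first variation at the minimizer to be positive off its support. For the Sinkhorn divergence this first variation vanishes identically. \citet{wang} treat the Gaussian mixture likelihood of a finite sample. That energy depends on the measure through finitely many integrals, which is not true of the debiasing term of $S_\eps$.

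In this paper we prove that the SHK flow retrieves a point cloud from far away, with no hypothesis on the energy landscape.

\begin{itemize}
\item \textbf{A \L{}ojasiewicz inequality on a sharp basin.} For small $\eps$, every query is retrieved if its divergence from the pattern is below $1-\theta$ times Ward's merge cost \citep{ward}, whatever its number of atoms. Some queries at the merge cost, up to $\eps\log M$, are never retrieved. The inequality has polynomial constants and the optimal exponent. For $M$-atom queries it becomes a PL inequality.
\item \textbf{Global exact convergence.} A diffuse query converges to the pattern for every reaction strength if $\eps$ is polynomially small. It converges for every $\eps$ if the reaction is strong enough. Both parameters stay fixed along the flow.
\item \textbf{Retrieval among many patterns.} Under margin separation these results persist for the energy \eqref{eq:E}. They apply to the full neighborhoods in the capacity theorem of \citet{mm}.
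\end{itemize}

Several tools come from earlier work. The rescaled measure $\alpha$ used throughout, and the lower bound on $S_\eps$ by a kernel norm, are due to \citet{feydy}; see also \citet{lavenant}. The local estimate uses nonnegative test functions with double zeros at the atoms, as in sparse deconvolution, and follows the plan of the analysis of over-parameterized networks by \citet{zgj}. The slowdown caused by extra particles has a counterpart in \citet{xudu}. Our strong-reaction step is the mirror descent comparison of \citet{chizat}. Our transport step starts from the entropy balance and the Fourier argument of \citet{feng}, and adds an exponential moment bound to control the particles that the reaction amplifies.

\section{Setting and notations}

We choose the unit of length so that the stored patterns and the initial query lie in the closed unit ball $\Ball\subset\R^d$. Particles may leave $\Ball$ during retrieval. We write $\Unif$ for the uniform law on $\Ball$, $\Pc$ for the compactly supported probability measures on $\R^d$, and $W_1$ for the $1$-Wasserstein distance. For $\eps>0$, let
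\[
\OT(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\eps\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),
\]
and let $S_\eps(\mu,\nu)=\OT(\mu,\nu)-\frac12\OT(\mu,\mu)-\frac12\OT(\nu,\nu)$.

The pattern to be retrieved is $X=X_1=\sum_{j=1}^Mb_j\delta_{y_j}$, with $M\ge2$ distinct atoms and positive weights. The other patterns may be any probability measures on $\Ball$. Put
\[
b=\min_jb_j,\qquad \Delta=\min_{i\ne j}|y_i-y_j|,\qquad P=\max\{d,\,1/b,\,1/\Delta\}.
\]
Note that $2\le M\le P$. \emph{Ward's merge cost} is the least cost of replacing two atoms by their centroid:
\[
\Ward=\min_{i\ne j}\Ward_{ij},\qquad \Ward_{ij}=\frac{b_ib_j}{b_i+b_j}\,\frac{|y_i-y_j|^2}{2}.
\]
It satisfies $b\Delta^2/4\le\Ward\le1/2$. To measure how far the atoms overlap at scale $\sqrt\eps$, define
\[
q=\exp\Bigl(-\frac{\Delta^2}{16Md\,\eps}\Bigr),\qquad \kappa=(1-q)^{-(M-1)},\qquad P_\eps=\max\{P,\kappa\}.
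\]
If $q\le1/M$, then $\kappa\le e$ and $P_\eps\le P^2$.

Write $S(\xi)=S_\eps(\xi,X)$. Let $u=u_\xi$ and $U=U_\xi$ be the first variations of $S$ and $E$ at $\xi$, centered to have zero mean under $\xi$. With Hellinger scale $\lambda>0$, the SHK gradient flow of $E$ is
\begin{equation}\label{eq:flow}
\partial_t\xi_t=\nabla\cdot(\xi_t\nabla U_{\xi_t})-\lambda^{-2}U_{\xi_t}\,\xi_t .
\end{equation}
Small $\lambda$ means strong reaction. The flow is globally well posed (Lemma \ref{lem:wp}), and $U=u$ when $N=1$. The squared SHK norm of the gradient of $S$ is
\[
\|\grad S\|^2=I+\lambda^{-2}J,\qquad I=\int|\nabla u|^2\,d\xi,\qquad J=\int u^2\,d\xi .
\]
Finally, let $\Theta=\max\{P_\eps,\eps,\eps^{-1},\lambda,\lambda^{-1}\}$. The letters $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change from line to line.

\section{Theoretical Guarantees}

All proofs are in Appendix \ref{sec:proofs}. The first theorem describes the landscape of $S$ near the pattern.

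\begin{theorem}[\L{}ojasiewicz inequality and sharp basin]\label{thm:basin}
There are universal constants $C_0,C_1$ for which the following hold.
\begin{enumerate}
\item Let $\eps>0$ be arbitrary. If $\xi\in\Pc$ and $S(\xi)\le\ell_\eps\coloneqq\min\{\eps,1\}P_\eps^{-C_0}$, then
\[
I+J/\eps\ \ge\ P_\eps^{-C_0}\,\eps^{-1/2}S^{3/2}.
\]
\item Let $\theta\in(0,1)$ and
\begin{equation}\label{eq:small}
\eps\le\min\Bigl\{\frac{\theta\,\Ward}{C_1\log(P/\theta)},\ \frac{\Delta^2}{16Md\log M}\Bigr\}.
\end{equation}
If $\xi\in\Pc$ and $S(\xi)\le(1-\theta)\Ward$, then
\[
I+J/\eps\ \ge\ (P/\theta)^{-C_1}\min\bigl\{S,\ \eps^{-1/2}S^{3/2}\bigr\}.
\]
\item If $\xi$ has at most $M$ atoms, then $\eps^{-1/2}S^{3/2}$ can be replaced by $S$ in parts 1 and 2.
\item Let $N=1$, and let $\eps,\lambda>0$ be arbitrary. There is a query with $S(\xi_0)\le\Ward+\eps\log M$ and $\inf_tS(\xi_t)>0$. There are also queries with $M+1$ atoms and arbitrarily small $S(\xi_0)$ for which $\limsup_{t\to\infty}t^2S(\xi_t)>0$.
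\end{enumerate}
\end{theorem}

For $N=1$ we have $-\frac{d}{dt}S=I+J/\lambda^2\ge\min\{1,\eps/\lambda^2\}(I+J/\eps)$. Under \eqref{eq:small}, every query below the level $(1-\theta)\Ward$ is therefore retrieved, for every $\lambda$. The divergence decays exponentially until it is of order $\eps$, and at rate $t^{-2}$ afterwards. For $M$-atom queries it decays exponentially throughout. By parts 2 and 4, the largest sublevel set of $S$ that is entirely retrieved has level $\Ward+o(1)$ as $\eps\to0$. Part 4 also shows that the exponent $3/2$ cannot be lowered, so a single extra atom destroys the PL inequality.

The next theorem shows that diffuse queries enter this basin from anywhere. Set $\ell=\Ward/2$ if \eqref{eq:small} holds with $\theta=1/2$, and $\ell=\ell_\eps$ otherwise.

\begin{theorem}[Global exact retrieval]\label{thm:global}
There are universal constants $C_2,C_3,C_4$ with the following property. Let $N=1$, and suppose that one of these conditions holds.
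\begin{enumerate}
\item[(a)] \emph{Bounded density.} $\xi_0\le e^H\Unif$ and $\eps\le P^{-C_2}\min\{1,\lambda^4\}/(1+H)$.
\item[(b)] \emph{Every $\eps$.} For some $L\ge1$, the query gives mass at least $e^{-L}$ to the ball of radius $\ell/16$ around each $y_j$, and $\lambda^2\le\ell^2/(256L)$.
\item[(c)] \emph{Every $\lambda$.} $e^{-H}\Unif\le\xi_0\le e^H\Unif$ and $\eps\le P^{-C_3}(1+H)^{-3}$.
\end{enumerate}
Then $\xi_t$ converges weakly to $X$, and with $t_0=C_4\log P$,
\[
S(\xi_t)\le\Theta^{C_4}(t-t_0)^{-2}\qquad\text{for all }t>t_0 .
\]
\end{theorem}

None of these conditions asks the query to be close to $X$. Condition (c) covers pure noise, $\xi_0=\Unif$. It also covers any query after a slight dithering: move each point a fraction $\tau$ of the way to an independent uniform point, and mix in a fraction $\tau$ of $\Unif$. This gives $H=d\log(1/\tau)$. Condition (b) allows point-cloud queries, including those with almost all of their mass in clutter.

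With several patterns we use the margin condition of \citet{mm}, extended to queries with any number of atoms.

\begin{asu}[Margin separation]\label{ass:margin}
There are $r,\Gamma>0$ such that $S_\eps(\xi,X_i)\ge S(\xi)+\Gamma$ for all $i\ne1$ and all $\xi\in\Pc$ with $S(\xi)\le r$.
\end{asu}

\begin{theorem}[Retrieval throughout the separated neighborhood]\label{thm:memory}
There is a universal constant $C_5$ with the following property. Let Assumption \ref{ass:margin} hold, and suppose that
\[
\omega\coloneqq(N-1)e^{-\beta\Gamma}\le\Theta^{-C_5},\qquad S(\xi_0)<r-\omega/\beta .
\]
Suppose also that $S(\xi_0)\le\ell$, or that one of (a), (b), (c) holds. Then the flow \eqref{eq:flow} satisfies
\[
S(\xi_t)\le\Theta^{C_5}\max\bigl\{(t-t_0)^{-2},\ \omega^{4/3}\bigr\}\qquad\text{for all }t>t_0 .
\]
The same bound, with some finite $t_0$, holds for all queries on $\Ball$ in a $W_1$-neighborhood of $\xi_0$. In particular, it holds almost surely for the empirical measure of sufficiently many independent samples from $\xi_0$.
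\end{theorem}

Assumption \ref{ass:margin} holds whenever the means of the patterns are $d_{\min}$-separated. Indeed, $S_\eps(\mu,\nu)$ is half the squared distance between the means plus the nonnegative divergence of the centered measures. So any $r<d_{\min}^2/8$ works, with $\Gamma=d_{\min}(d_{\min}/2-\sqrt{2r})$. The random model of \citet[Theorem 1]{mm} has exponentially many patterns in $d$, with separated means, and its neighborhoods have radius below $d_{\min}^2/32$. In that model Theorem \ref{thm:memory} applies to every pattern, on the whole of its neighborhood, with $\beta=O((d+\log\Theta)/d_{\min}^2)$.

\section{Conclusion}

The SHK flow recovers a weighted point cloud exactly from a diffuse query, provided that $\eps$ or $\lambda$ is small. At small $\eps$, the basin that is valid for all queries is determined by Ward's merge cost. Three questions remain open. We have not proved global convergence when $\eps$ and $\lambda$ are both unrestricted. We have not bounded the number of samples in the last statement of Theorem \ref{thm:memory}. Finally, our results concern continuous time, and we do not give a step size for the discretized algorithm.

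\appendix
\section*{Appendix}

\section{Sinkhorn potentials and the SHK flow}

\subsection{Potentials and first variation}

Let $k(x,y)=e^{-|x-y|^2/(2\eps)}$, $\langle\mu,\mu'\rangle_k=\iint k\,d\mu\,d\bar\mu'$ and $\|\mu\|_k^2=\langle\mu,\mu\rangle_k$. All potentials are extended to $\R^d$ by the Schr\"odinger equations.

Fix $\xi\in\Pc$, let $h$ be the symmetric potential of $\OT(\xi,\xi)$, and put
\[
\alpha=e^{h/\eps}\xi,\qquad A=k*\alpha=e^{-h/\eps}.
\]
Then $\xi=A\alpha$ and $\|\alpha\|_k=1$. The optimal self-coupling is $k\cdot(\alpha\otimes\alpha)$, and $\OT(\xi,\xi)=2\int h\,d\xi$. Cauchy--Schwarz and the positivity of $k$ give
\begin{equation}\label{eq:basic}
A\le1,\qquad h\ge0,\qquad \|\varphi\alpha\|_k\le\sup|\varphi|\quad\text{for bounded }\varphi .
\end{equation}
We write $h_X,\alpha_X,A_X$ for these objects when $\xi=X$. The diagonal coupling shows that $\int h_X\,dX\le\frac\eps2\log M$.

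Let $(f,g)$ be the potentials of $\OT(\xi,X)$, normalized by $\int f\,d\xi=\int h\,d\xi$, and write $g_j=g(y_j)$. The optimal coupling sends $x$ to $y_j$ with probability
\[
p_j(x)=b_j\exp\bigl((f(x)+g_j-\tfrac12|x-y_j|^2)/\eps\bigr).
\]
Thus $\sum_jp_j=1$ on $\R^d$ and $\int p_j\,d\xi=b_j$. With this normalization,
\begin{equation}\label{eq:Sg}
S=\sum_jb_j\bigl(g_j-h_X(y_j)\bigr).
\end{equation}

\citet{feydy} prove that, on any compact subset of $\R^d$, the divergence $S_\eps$ is nonnegative and convex in each argument, and that $S$ has first variation $u=f-h$. Hence
\begin{equation}\label{eq:convex}
\int u_\xi\,d(\xi'-\xi)\le S(\xi')-S(\xi)\le\int u_{\xi'}\,d(\xi'-\xi),\qquad\text{and so}\qquad S(\xi)\le-\int u_\xi\,dX .
\end{equation}

\subsection{Barycentric maps}

Let $T(x)$ and $\Sigma(x)$ be the mean and covariance of $\sum_jp_j(x)\delta_{y_j}$. Let $T_0(x)$ and $\Sigma_0(x)$ be those of $k(x,\cdot)\alpha/A(x)$. The functions $\frac12|x|^2-f$ and $\frac12|x|^2-h$ are convex, with gradients $T$ and $T_0$ and Hessians $\Sigma/\eps$ and $\Sigma_0/\eps$. Therefore
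\begin{equation}\label{eq:derivs}
\nabla u=T_0-T,\qquad \eps\nabla^2u=\Sigma_0-\Sigma .
\end{equation}
We will use the overlaps $O_{ij}=\int p_ip_j\,d\xi$ and the mean conditional variance
\[
V=\int\tr\Sigma\,d\xi=\tfrac12\sum_{i,j}O_{ij}|y_i-y_j|^2 .
\]
The first variation of $E$ is $U=\sum_iw_iu^{(i)}$. Here $u^{(i)}$ is the centered first variation of $S_\eps(\cdot,X_i)$, and the Gibbs weights $w_i\propto e^{-\beta S_\eps(\xi,X_i)}$ sum to one.

\subsection{Characteristics}

\begin{lemma}[Well-posedness]\label{lem:wp}
For every probability measure $\xi_0$ on $\Ball$, the flow \eqref{eq:flow} has a unique global solution of the form $\xi_t=(\Phi_t)_\#(a_t\xi_0)$, where
\[
\partial_t\Phi_t=-\nabla U_{\xi_t}(\Phi_t),\qquad \Phi_0=\mathrm{id},\qquad a_t=\exp\Bigl(-\lambda^{-2}\int_0^tU_{\xi_s}(\Phi_s)\,ds\Bigr).
\]
Each $\Phi_t$ is a diffeomorphism of $\R^d$, and $\xi_t$ depends continuously on $\xi_0$ in $W_1$. The support of $\xi_t$ lies in the ball of radius $2e^t-1$, and $|\nabla u|,|\nabla U|\le2e^t$ on $\R^d$. The energy $E(\xi_t)$ is non-increasing, and
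\begin{equation}\label{eq:chain}
\frac{d}{dt}S(\xi_t)=-\int\bigl(\nabla u\cdot\nabla U+\lambda^{-2}uU\bigr)\,d\xi_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix a ball. By Birkhoff's theorem, the soft $c$-transform with respect to any probability measure on the ball contracts the oscillation seminorm, by a factor below one that depends only on the ball and $\eps$ \citep{fl}. Its outputs have uniformly bounded derivatives of each order. Changing the measure changes the transform of such a function by $O(W_1)$. So the potentials, modulo constants, are Lipschitz functions of the marginals in $W_1$. Differentiating the transform shows that $\xi\mapsto u_\xi$ and $\xi\mapsto U_\xi$ are Lipschitz from $W_1$ to $C^2$ on the ball.

Picard iteration for $(\Phi_t,\log a_t)$ and Gronwall's lemma now give local existence, uniqueness and continuous dependence. Mass is conserved because $U$ is centered. If $R_t$ is the radius of the support, then \eqref{eq:derivs} gives $|\nabla u|,|\nabla U|\le1+R_t$. Hence $R_t\le2e^t-1$, and the solution is global.

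Applying \eqref{eq:convex} to $\xi_t$ and $\xi_{t'}$ and letting $t'\to t$ gives \eqref{eq:chain}. The same formula for each pattern gives $\frac{d}{dt}E=-\int(|\nabla U|^2+\lambda^{-2}U^2)\,d\xi_t\le0$.
\end{proof}

\section{Proof of main theoretical results}\label{sec:proofs}

The proofs use Lemmas \ref{lem:dual}--\ref{lem:flat}, which are proved independently in Appendix \ref{sec:aux}.

\subsection{Proof of Theorem \ref{thm:basin}}

\begin{proof}[Proof of part 1]
Rescale lengths by $\sqrt\eps$. This replaces $(S,I,J)$ by $(S/\eps,I/\eps,J/\eps^2)$ and lets us take $\eps=1$. Put $s=\sqrt S$. We write $x\lesssim y$ for $x\le P_\eps^Cy$, and call a quantity \emph{small} if it is at most $P_\eps^{-C}$ for a large enough $C$. In the new units $\kappa\ge1/(1-q)\ge16Md/\Delta^2$, so $1/\Delta\lesssim1$.

We must show that $I+J\gtrsim s^3$ when $s$ is small. This is clear if $J>S$, so assume $J\le S$. By Lemma \ref{lem:flat}, the second and third directional derivatives of $u$ on the unit balls around the atoms are bounded by some $K\lesssim s$.

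Take the notation $B_j,m_j,m_0,e_j,Q$ from Lemma \ref{lem:moments}. There $Q\lesssim s$, with a constant independent of the radius $\delta$. We can therefore fix $\delta=P_\eps^{-C}\le\min\{1,\Delta/2\}$ such that $MK\delta Q/6\le S/4$. For small $s$, that lemma then gives $m_j\ge b_j/2$, $|e_j|\lesssim s$, and
\[
Q'\coloneqq m_0+\sum_j\frac{(m_j-b_j)^2}{m_j}\lesssim s .
\]

Let $Z_j=\int_{B_j}(u-u(y_j))\,d\xi$. Let $\vartheta$ equal $b_j/m_j$ on $B_j$ and $0$ elsewhere, so that $\int(\vartheta-1)^2d\xi=Q'$. By \eqref{eq:convex} and $\int u\,d\xi=0$,
\begin{equation}\label{eq:localsplit}
S\le-\sum_jb_ju(y_j)=\sum_j\frac{b_j}{m_j}Z_j-\int(\vartheta-1)u\,d\xi\le2\sum_j|Z_j|+\sqrt{JQ'} .
\end{equation}
For $x\in B_j$, the trapezoid rule gives
\[
\Bigl|u(x)-u(y_j)-\tfrac12\bigl(\nabla u(x)+\nabla u(y_j)\bigr)\cdot(x-y_j)\Bigr|\le\tfrac1{12}K|x-y_j|^3 .
\]
We also have $\sqrt{m_j}\,|\nabla u(y_j)|\le\sqrt I+K\sqrt Q$ and $|e_j|\le\sqrt{m_jQ}$. Integrating over $B_j$,
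\[
|Z_j|\le\sqrt{IQ}+K|e_j|\sqrt{Q/m_j}+K\delta Q/12 .
\]
In \eqref{eq:localsplit} the last terms contribute at most $S/4$, by the choice of $\delta$. The middle terms contribute $\lesssim s^{5/2}$, which is at most $S/4$ for small $s$. Thus
\begin{equation}\label{eq:localend}
S/2\le2M\sqrt{IQ}+\sqrt{JQ'} .
\end{equation}
Since $Q,Q'\lesssim s$, we obtain $I+J\gtrsim s^3$.
\end{proof}

\begin{proof}[Proof of part 2]
Condition \eqref{eq:small} gives $\eps\le1$ and $q\le1/M$. Hence $P_\eps\le P^2$ and $\ell_\eps\ge\eps P^{-2C_0}$. By part 1, it suffices to show that
\begin{equation}\label{eq:PLmid}
I+J/\eps\ge(P/\theta)^{-C}S\qquad\text{whenever }\ell_\eps\le S\le(1-\theta)\Ward .
\end{equation}
Put $\gamma=\theta\Ward/2$. Then $\gamma\ge(P/\theta)^{-C}$, and for large $C_1$ both $\eps$ and $\eps\log M$ are at most $\gamma$. If $J>b\gamma^2/16$, then \eqref{eq:PLmid} holds because $S\le1$. So assume $J\le b\gamma^2/16$.

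\emph{Step 1: bounds on the dual values.} By Lemma \ref{lem:dual} and $h\ge0$, we have $g_j\ge-|\bar u_j|\ge-\gamma/4$ for every $j$. By \eqref{eq:Sg}, $\sum_jb_jg_j\le S+\gamma/2$. Hence every set $Z$ of indices satisfies
\begin{equation}\label{eq:gsum}
\sum_{j\in Z}b_jg_j\le(\Ward-2\gamma)+\gamma/2+\gamma/4\le\Ward-\gamma .
\end{equation}

\emph{Step 2: almost no mass is shared between two atoms.} Fix $i\ne j$. Let $\tau=b_i/(b_i+b_j)$ and $\bar y=\tau y_i+(1-\tau)y_j$. Ward's cost appears through the identity
\[
\tfrac\tau2|x-y_i|^2+\tfrac{1-\tau}2|x-y_j|^2=\tfrac12|x-\bar y|^2+\frac{\Ward_{ij}}{b_i+b_j}.
\]
By \eqref{eq:gsum}, $\tau g_i+(1-\tau)g_j\le(\Ward_{ij}-\gamma)/(b_i+b_j)$. Since $f=u+h$, it follows that
\[
p_ip_j\le p_i^\tau p_j^{1-\tau}\le e^{(u-\gamma)/\eps}\,e^{h/\eps}\,k(\cdot,\bar y).
\]
The integral of the right side against $\xi$ over $\{u\le\gamma/2\}$ is at most $e^{-\gamma/(2\eps)}A(\bar y)\le e^{-\gamma/(2\eps)}$. The set $\{u>\gamma/2\}$ has mass at most $4J/\gamma^2$, and $\sum_{i,j}p_ip_j=1$ there. As $|y_i-y_j|\le2$, we get
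\begin{equation}\label{eq:Vsmall}
V\le2M^2e^{-\gamma/(2\eps)}+8J/\gamma^2 .
\end{equation}

Next, for $i\ne j$,
\begin{equation}\label{eq:ratio}
\frac{p_i(y_j)}{p_j(y_j)}=\frac{b_i}{b_j}\exp\Bigl(\frac{g_i-g_j-\frac12|y_i-y_j|^2}{\eps}\Bigr)\le\frac{b_i}{b_j}\,e^{-\gamma/(2\eps)} .
\end{equation}
Here we used $g_j\ge-\gamma/4$ and $g_i\le(\Ward_{ij}-\gamma)/b_i\le\frac12|y_i-y_j|^2-\gamma$, the latter from \eqref{eq:gsum} with $Z=\{i\}$. Summing over $i$ and using $\log(1+x)\le x$,
\begin{equation}\label{eq:diag}
\sum_jb_j\log\frac1{p_j(y_j)}\le Me^{-\gamma/(2\eps)} .
\end{equation}

\emph{Step 3: approximate convexity along the coupling.} Write $u=\phi_0-\phi$, where $\phi_0=\frac12|x|^2-h$ and $\phi=\frac12|x|^2-f$. Convexity of $\phi_0$ gives
\[
u(x)-u(y)\le\nabla u(x)\cdot(x-y)+\bigl[\phi(y)-\phi(x)-T(x)\cdot(y-x)\bigr].
\]
Since $\eps\log(p_i(x)/p_i(y))=(x-y)\cdot y_i-\phi(x)+\phi(y)$, the bracket equals $\eps\sum_ip_i(x)\log(p_i(x)/p_i(y))$. This is at most $\eps\sum_ip_i(x)\log(1/p_i(y))$. Take $y=y_j$, integrate against $p_j\,d\xi$, and sum over $j$. By \eqref{eq:convex},
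\[
S\le\int\nabla u\cdot(x-T)\,d\xi+\eps\sum_{i,j}O_{ij}\log\frac1{p_i(y_j)} .
\]
We have $x-T=\nabla u+(x-T_0)$, so by Lemma \ref{lem:self} the first term is at most $I+\sqrt{2\eps dI}$. In the second term, insert the equality in \eqref{eq:ratio}. The matrix $O$ is symmetric with column sums $b_j$, so the contributions of $g_i-g_j$ and $\log(b_i/b_j)$ cancel. What remains is $V+\eps\sum_jb_j\log(1/p_j(y_j))$. With \eqref{eq:Vsmall} and \eqref{eq:diag}, this yields
\begin{equation}\label{eq:star}
S\le I+\sqrt{2\eps dI}+8J/\gamma^2+3M^2e^{-\gamma/(2\eps)} .
\end{equation}

\emph{Step 4: conclusion.} Let $\upsilon=\gamma/(2\eps)$, which is at least $(C_1/4)\log(P/\theta)$. The last term of \eqref{eq:star} equals $\eps\cdot6M^2\gamma^{-1}\upsilon e^{-\upsilon}$. For large $C_1$ this is at most $\eps P^{-2C_0}/2\le S/2$. So one of the other three terms is at least $S/6$. In the three cases we get, respectively,
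\[
I\ge\frac S6,\qquad I\ge\frac{S^2}{72\eps d}\ge\frac{P^{-2C_0}S}{72d},\qquad \frac J\eps\ge\frac{\gamma^2S}{48\eps}\ge\frac{\gamma S}{48}.
\]
Each of these implies \eqref{eq:PLmid}.
\end{proof}

\begin{proof}[Proof of part 3]
In view of \eqref{eq:PLmid}, only part 1 needs to be improved. The case $J>S$ is again clear. Otherwise return to the proof of part 1. Each $B_j$ has positive mass, so it contains exactly one atom of $\xi$. Then $m_0=0$ and $Q=\sum_j|e_j|^2/m_j\lesssim s^2$. Lemma \ref{lem:moments} now gives $|m_j-b_j|\lesssim s$, so $Q'\lesssim s^2$. By \eqref{eq:localend}, $I+J\gtrsim S$.
\end{proof}

\begin{proof}[Proof of part 4]
Let $\xi_0$ be obtained from $X$ by merging a pair of atoms that attains $\Ward$. The coupling induced by the merge gives $S(\xi_0)\le\OT(\xi_0,X)\le\Ward+\eps\log M$. Every $\xi_t$ has $M-1$ atoms. By Lemma \ref{lem:moments}, a measure with sufficiently small $S$ charges $M$ disjoint balls. Hence $\inf_tS(\xi_t)>0$.

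For the second claim, constants may depend on $X$, $\eps$ and $\lambda$. Let $\xi_0$ be obtained from $X$ by moving half of the mass at $y_1$ to a nearby point of $\Ball$. By part 1, $-\frac d{dt}S=\|\grad S\|^2\ge cS^{3/2}$ for some $c>0$. Therefore
\[
\int_0^\infty\|\grad S\|\,dt\le4c^{-1/2}S(\xi_0)^{1/4},
\]
which tends to zero with the displacement. A particle of weight $a$ at position $x$ satisfies $|\frac d{dt}\sqrt a|\le\sqrt J/(2\lambda^2)$ and $|\dot x|\le\sqrt{I/a}$. So all weights and positions remain as close as we wish to their initial values. Since $u_X=0$, the continuity of $\xi\mapsto u_\xi$ keeps $J$ small, and Lemma \ref{lem:flat} applies at all times.

Let $z(t)>0$ be the distance between the two particles near $y_1$. Lemma \ref{lem:flat} gives $|\dot z|\le c'(\sqrt S+\sqrt J)z$, and Lemma \ref{lem:moments} gives $z^2\le c'\sqrt S$. Also $\int_0^\infty\sqrt J\,dt<\infty$. If $\sqrt S=o(1/t)$, the first inequality would give $z\ge t^{-o(1)}$ and the second $z^2=o(1/t)$. These are incompatible.
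\end{proof}

\subsection{Proof of Theorems \ref{thm:global} and \ref{thm:memory}}

\begin{proof}
We prove the two theorems together. For Theorem \ref{thm:global}, set $\omega=0$ and skip the first paragraph of Step 1. Weak convergence then follows from $S(\xi_t)\to0$ and Lemma \ref{lem:fourier}. We have $\Theta^{-C}\le\ell\le1$, and $\ell=\Ward/2$ under (a) or (c) when $C_2$ and $C_3$ are large. Every smallness requirement on $\omega$ below follows from $\omega\le\Theta^{-C_5}$.

\emph{Step 1: interference from the other patterns.} As long as $S\le r$, Assumption \ref{ass:margin} gives $1-w_1\le\omega$ and $E\le S\le E+\omega/\beta$. Since $E$ is non-increasing, $S(\xi_t)\le S(\xi_0)+\omega/\beta<r$. By continuity, these bounds hold at all times.

Put $v=U-u$. This function is centered, and $|\nabla v|\le2\omega$ on $\R^d$ by \eqref{eq:derivs}. Writing $x=T+(x-T_0)+\nabla u$ and using Lemma \ref{lem:self},
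\[
\int v^2\,d\xi\le4\omega^2\int|x|^2\,d\xi\le12\omega^2(1+2\eps d+I).
\]
Assume $24\omega^2\le\lambda^2$. Then \eqref{eq:chain} and Young's inequality give
\begin{equation}\label{eq:descent}
\frac{dS}{dt}\le-\frac14\|\grad S\|^2+\eta,\qquad \eta=2\omega^2\Bigl(1+\frac{3(1+2\eps d)}{\lambda^2}\Bigr)\le\Theta^C\omega^2 .
\end{equation}

\emph{Step 2: convergence below the level $\ell$.} By Theorem \ref{thm:basin}, $\|\grad S\|^2\ge cS^{3/2}$ on $\{S\le\ell\}$, with $c=\Theta^{-C}$. Let $S_*=(8\eta/c)^{2/3}$, which is less than $\ell$ for small $\omega$. Whenever $S_*\le S\le\ell$, \eqref{eq:descent} gives $\frac d{dt}S\le-cS^{3/2}/8$. So if $S\le\ell$ at some time not later than $t_0$, then
\[
S(\xi_t)\le\max\Bigl\{S_*,\ \frac{256}{c^2(t-t_0)^2}\Bigr\}\qquad\text{for all }t>t_0 .
\]
This is the required bound. It remains to show that the flow reaches $\{S\le\ell\}$ by time $C\log P$.

\emph{Step 3: entry under (a).} The mutual information of a coupling with $X$ is at most $\log M$. Together with Lemma \ref{lem:self}, this gives
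\[
S\le\OT(\xi,X)\le\tfrac12\int|x-T|^2d\xi+\tfrac12V+\eps\log M\le I+2\eps d+\tfrac12V+\eps\log M .
\]
Use this in \eqref{eq:descent} to bound $I$ from below, and integrate up to $t_1=4\log(8/\ell)$. The product coupling shows that $S(\xi_0)\le2$, so
\begin{equation}\label{eq:St1}
S(\xi_{t_1})\le\frac\ell4+2\eps d+\eps\log M+4\eta+\frac18\int_0^{t_1}V(\xi_s)\,ds .
\end{equation}
We bound the last integral by a volume argument: mass that is shared between atoms expands at rate $1/\eps$, and it has only bounded room to do so.

On $[0,t_1]$, Lemma \ref{lem:wp} and the centering of $U$ show that $\lambda^{-2}|U|\le\Lambda\coloneqq8e^{2t_1}/\lambda^2$ on the support. Fix $t\le t_1$. For $s\le t$ let $\rho_s=(\Phi_s)_\#(a_t\xi_0)$, the law at time $s$ of the particles weighted as they are at time $t$. This is a probability measure, $\rho_t=\xi_t$, and
\begin{equation}\label{eq:compare}
e^{-\Lambda(t-s)}\xi_s\le\rho_s\le e^{\Lambda(t-s)}\xi_s .
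\end{equation}
The measures $\rho_s$ are transported without reaction, so the Jacobian formula gives
\[
\int\rho_t\log\rho_t-\int\rho_0\log\rho_0=\int_0^t\!\!\int\tr\nabla^2U_{\xi_s}\,d\rho_s\,ds .
\]
Now $\rho_0\le e^{H+\Lambda t}\Unif$, and $\rho_t$ is supported in the ball of radius $2e^{t_1}$. Hence the left side is at least $-H-\Lambda t_1-d(t_1+1)$. On the right side, $\eps\tr\nabla^2U\le\tr\Sigma_0-\frac12\tr\Sigma$, because $w_1\ge1/2$ and the other patterns contribute nonpositive terms. Lemma \ref{lem:self} and \eqref{eq:compare} give $\int\tr\Sigma_0\,d\rho_s\le\eps(4\Lambda(t-s)+2d)$. Since $t_1\ge1$, we conclude that
\[
\frac12\int_0^t\!\!\int\tr\Sigma\,d\rho_s\,ds\le\eps F,\qquad F=H+3\Lambda t_1^2+4dt_1 .
\]
By the lower bound in \eqref{eq:compare}, the integral of $V(\xi_s)$ over $[\max\{0,t-1/\Lambda\},t]$ is at most $6\eps F$. At most $1+\Lambda t_1$ such intervals cover $[0,t_1]$. Because $e^{t_1}\le P^C$, the last term of \eqref{eq:St1} is at most
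\[
\eps F(1+\Lambda t_1)\le\eps\,P^C(1+H)\max\{1,\lambda^{-4}\}.
\]
For large $C_2$ and small $\omega$, \eqref{eq:St1} therefore gives $S(\xi_{t_1})\le\ell$.

\emph{Step 4: entry under (b).} Put $\delta=\ell/16$ and $\tau=\ell/64$. Let
\[
\rho_0=\sum_jb_j\,\xi_0\bigl(\,\cdot\mid|x-y_j|\le\delta\bigr),\qquad\rho_s=(\Phi_s)_\#\rho_0 .
\]
Since $\rho_0\le e^L\xi_0$ and $\int a_\tau\,d\xi_0=1$, Jensen's inequality gives
\[
-\lambda^{-2}\int_0^\tau\!\!\int U_{\xi_s}\,d\rho_s\,ds=\int\log a_\tau\,d\rho_0\le L .
\]
For $s\le\tau$ the supports lie in the ball of radius $3$, and $|\nabla u|,|\nabla U|\le4$. Thus $W_1(\rho_s,X)\le\delta+4\tau$, and $|v|\le12\omega$ on the support. By \eqref{eq:convex},
\[
-\int U_{\xi_s}\,d\rho_s\ge S(\xi_s)-4(\delta+4\tau)-12\omega .
\]
Hence $\min_{s\le\tau}S(\xi_s)\le\lambda^2L/\tau+4\delta+16\tau+12\omega$. Each of the four terms is at most $\ell/4$ once $\omega\le\ell/48$.

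\emph{Step 5: entry under (c).} The ball of radius $\ell/16$ around $y_j$ has $\Unif$-measure at least $(\ell/32)^d$. So the mass condition in (b) holds with $L=1+H+d\log(32/\ell)\le P^C(1+H)$. Therefore (b) holds whenever $\lambda^2\le P^{-C}/(1+H)$. For all larger $\lambda$ we have $\min\{1,\lambda^4\}\ge P^{-2C}(1+H)^{-2}$, and then (a) holds if $C_3\ge C_2+2C$.

\emph{Step 6: nearby queries.} By Step 2, $S(\xi_{t'})<\ell$ at some finite time $t'$. By Lemma \ref{lem:wp}, this inequality and $S(\xi_0)<r-\omega/\beta$ persist in a $W_1$-neighborhood of $\xi_0$. Steps 1 and 2 apply to every query in that neighborhood, with $t_0=t'$. Finally, the empirical measures of $\xi_0$ converge to it in $W_1$ almost surely.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

Throughout this section $\xi\in\Pc$ is arbitrary.

\subsection{Estimates for the Sinkhorn couplings}

\begin{lemma}[Dual values at the atoms]\label{lem:dual}
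Put $\bar u_j=b_j^{-1}\int up_j\,d\xi$ and $z_j=g_j-h(y_j)+\bar u_j$. Then
\[
\sum_jb_j\bar u_j^2\le J,\qquad z_j\ge0,\qquad \sum_jb_jz_j+\frac\eps2\|\alpha-\alpha_X\|_k^2\le S .
\]
\end{lemma}

\begin{proof}
The first bound is Jensen's inequality for the probability measures $p_j\xi/b_j$. By the formula for $p_j$,
\[
b_j^{-1}\int e^{-u/\eps}p_j\,d\xi=e^{g_j/\eps}A(y_j)=e^{(g_j-h(y_j))/\eps}.
\]
So Jensen's inequality also gives $z_j\ge0$. Since $\sum_jb_j\bar u_j=\int u\,d\xi=0$, equation \eqref{eq:Sg} reads $S=\sum_jb_jz_j+\int(h-h_X)\,dX$. Finally, $\log x\le x-1$ and $X=A_X\alpha_X$ give
\[
\int(h-h_X)\,dX=-\eps\int\log\frac A{A_X}\,dX\ge\eps\bigl(1-\langle\alpha,\alpha_X\rangle_k\bigr)=\frac\eps2\|\alpha-\alpha_X\|_k^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Exponential moments of the self-coupling]\label{lem:self}
If $\rho\le e^L\xi$ is a probability measure, then
\[
\int\bigl(|x-T_0|^2+\tr\Sigma_0\bigr)\,d\rho\le\eps(4L+2d).
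\]
In particular, $\int|x-T_0|^2\,d\xi\le2\eps d$.
\end{lemma}

\begin{proof}
The integrand, which we call $D(x)$, is the conditional mean of $|x-x'|^2$ under the self-coupling. Let $\hat\alpha(\zeta)=\int e^{i\zeta\cdot x}d\alpha$. By conditional Jensen and Fourier inversion,
\begin{align*}
\int e^{D/(4\eps)}d\xi&\le\iint e^{-|x-x'|^2/(4\eps)}\,d\alpha\,d\alpha=\Bigl(\frac\eps\pi\Bigr)^{d/2}\int e^{-\eps|\zeta|^2}|\hat\alpha|^2\,d\zeta\\
&\le2^{d/2}\Bigl(\frac\eps{2\pi}\Bigr)^{d/2}\int e^{-\eps|\zeta|^2/2}|\hat\alpha|^2\,d\zeta=2^{d/2}\|\alpha\|_k^2=2^{d/2}.
\end{align*}
Jensen's inequality for $\rho$ now gives $\int D\,d\rho\le4\eps(L+\frac d2\log2)$.
\end{proof}

\subsection{Estimates near the stored pattern}

In this subsection lengths are rescaled so that $\eps=1$. We use $s=\sqrt S$, the symbol $\lesssim$ and the word \emph{small} as in the proof of Theorem \ref{thm:basin}, part 1. If $G$ is the standard Gaussian density, then $\|\mu\|_k^2=\int|\hat\mu|^2G$.

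\begin{lemma}[Characteristic functions]\label{lem:fourier}
For every $\zeta\in\R^d$ we have $|\hat\xi(\zeta)-\hat X(\zeta)|\le3s\,e^{|\zeta|^2/2}$.
\end{lemma}

\begin{proof}
Let $\sigma=\alpha-\alpha_X$ and $\varphi(x)=e^{i\zeta\cdot x}$. Then $\xi-X=(k*\sigma)\alpha+A_X\sigma$. The integral of $\varphi$ against the first measure is $\langle\varphi\alpha,\sigma\rangle_k$, which has modulus at most $\|\sigma\|_k$ by \eqref{eq:basic}. Its integral against the second is
\[
\int\hat\sigma(\zeta'+\zeta)\,\overline{\hat\alpha_X(\zeta')}\,G(\zeta')\,d\zeta'.
\]
We have $G(\zeta')^2/G(\zeta'+\zeta)=e^{|\zeta|^2}G(\zeta'-\zeta)$. So Cauchy--Schwarz bounds this integral by $e^{|\zeta|^2/2}\|\sigma\|_k\|\varphi\alpha_X\|_k\le e^{|\zeta|^2/2}\|\sigma\|_k$. Finally, $\|\sigma\|_k\le\sqrt2\,s$ by Lemma \ref{lem:dual}.
\end{proof}

\begin{lemma}[Local masses and moments]\label{lem:moments}
Let $0<\delta\le\min\{1,\Delta/2\}$, and let $B_j$ be the open ball of radius $\delta$ around $y_j$. Put
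\[
m_j=\xi(B_j),\quad m_0=1-\sum_{j\ge1}m_j,\quad e_j=\int_{B_j}(x-y_j)\,d\xi,\quad Q=\sum_j\int_{B_j}|x-y_j|^2d\xi .
\]
Then, with constants independent of $\delta$,
\[
Q\lesssim s,\qquad m_0\lesssim s/\delta^2,\qquad |e_j|\lesssim s/\delta^2,\qquad |m_j-b_j|\lesssim s/\delta^2+\sqrt Q .
\]
\end{lemma}

\begin{proof}
For a function $\varphi=\int e^{i\zeta\cdot x}\,d\mu(\zeta)$, let $[\varphi]=\int e^{|\zeta|^2/2}\,d|\mu|$. Lemma \ref{lem:fourier} gives
\begin{equation}\label{eq:test}
\Bigl|\int\varphi\,d(\xi-X)\Bigr|\le3s\,[\varphi].
\end{equation}
Let $\varrho^2=2Md$ and $G_j(x)=e^{-|x-y_j|^2/(2\varrho^2)}$, so that $q=e^{-\Delta^2/(8\varrho^2)}$. We will test against
\[
\chi_0=\prod_i(1-G_i),\qquad \chi_j=G_j\prod_{i\ne j}(1-G_i),\qquad \chi_j(x)\,(x-y_j)\cdot n,
\]
where $n$ is a unit vector.

\emph{Norms of the test functions.} Let $Z$ be a set of $l\ge1$ indices. Write $\bar y$ for the unweighted centroid of its atoms, and put $\nu_Z=\sum_{i\in Z}|y_i-\bar y|^2\ge(l-1)\Delta^2/2$. Then
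\[
\prod_{i\in Z}G_i=e^{-\nu_Z/(2\varrho^2)}G_Z,\qquad G_Z(x)=e^{-l|x-\bar y|^2/(2\varrho^2)} .
\]
Up to a phase, the Fourier measure of $G_Z$ is the Gaussian law with covariance $(l/\varrho^2)\mathrm{Id}$, and $l/\varrho^2\le1/(2d)$. Gaussian integration gives
\[
[G_Z]\le\Bigl(1-\frac1{2d}\Bigr)^{-d/2}\le\sqrt2,\qquad \bigl[G_Z\,(x-\bar y)\cdot n\bigr]=\frac{\varrho^2}l[\partial_nG_Z]\le2\varrho .
\]
For $j\in Z$ we have $|\bar y-y_j|\le\sqrt{\nu_Z}\le\varrho\,e^{\nu_Z/(4\varrho^2)}$. Also $e^{-\nu_Z/(4\varrho^2)}\le q^{l-1}$. Hence $\prod_{i\in Z}G_i$, with or without the factor $(x-y_j)\cdot n$, has norm at most $4\varrho q^{l-1}$. The sum of $q^{l-1}$ over the sets containing $j$ is $(1+q)^{M-1}\le\kappa$. Expanding the products, all three test functions satisfy $[\,\cdot\,]\lesssim1$.

\emph{Second moments and distant mass.} Let $\psi(x)=\min\{1,\min_j|x-y_j|^2\}$. If $y_j$ is a nearest atom to $x$, then $G_i(x)\le q$ for $i\ne j$. So $\chi_0\ge(1-G_j)/\kappa\gtrsim\psi$. Since $\chi_0$ vanishes at the atoms, \eqref{eq:test} gives $\int\psi\,d\xi\lesssim s$. The bounds on $Q$ and $m_0$ follow.

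\emph{Masses and first moments.} The function $\chi_j$ is $M$-Lipschitz and vanishes at $y_i$ for $i\ne j$. Its value $c_j=\chi_j(y_j)$ is at least $1/\kappa$. Outside $B_j$ we have
\[
\chi_j\le\psi/\delta^2,\qquad \chi_j\,|x-y_j|\le\varrho\,\psi/\delta^2 .
\]
To see this, note that $G_j|x-y_j|\le\varrho$, that $1-G_i\le\psi$ on $B_i$, and that $\psi\ge\delta^2$ outside all the balls. Applying \eqref{eq:test} to $\chi_j$ and to $\chi_j\,(x-y_j)\cdot n$ now gives
\[
c_j|m_j-b_j|\lesssim s+\sqrt Q+s/\delta^2,\qquad c_j|e_j|\lesssim s+Q+s/\delta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Flatness of the first variation]\label{lem:flat}
If $s+\sqrt J$ is small, then the second and third directional derivatives of $u$ on the unit balls around the atoms are $\lesssim s+\sqrt J$ in absolute value.
\end{lemma}

\begin{proof}
By the Fourier formula and Cauchy--Schwarz, the directional derivatives of $k*\mu$ of order at most three are bounded by $\sqrt{15}\,\|\mu\|_k$. Lemma \ref{lem:dual} gives $\|\alpha-\alpha_X\|_k\le\sqrt2\,s$, and hence $|A-A_X|\le\sqrt2\,s$ everywhere. Each atom of $\alpha_X$ has mass at least $b$, because $h_X\ge0$. So $A_X\ge be^{-1/2}$ on the unit balls.

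Let $\alpha'=\sum_jb_je^{g_j}\delta_{y_j}$, so that $k*\alpha'=e^{-f}$. In the notation of Lemma \ref{lem:dual},
\[
\frac{\alpha'(\{y_j\})}{\alpha_X(\{y_j\})}=\frac{A_X(y_j)}{A(y_j)}\,e^{z_j-\bar u_j},\qquad0\le z_j\le s^2/b,\qquad|\bar u_j|\le\sqrt{J/b}.
\]
These ratios differ from one by $\lesssim s+\sqrt J$. By \eqref{eq:basic}, $\|\alpha'-\alpha_X\|_k\lesssim s+\sqrt J$, and the same bound holds for $\|\alpha-\alpha'\|_k$.

On the unit balls, $k*\alpha$ and $k*\alpha'$ are therefore both at least $b/2$. Their directional derivatives up to order three are bounded by $8$ and differ by $\lesssim s+\sqrt J$. The claim follows by differentiating $u=\log(k*\alpha)-\log(k*\alpha')$.
\end{proof}

\end{document}
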